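\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\Ld}{\mathcal{L}_{\mathrm{dense}}}
\newcommand{\off}{\mathrm{off}}

\title{Reconstruction through a Frozen Decoder Collapses Winning Tickets\\ in Random One-Layer ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li et al.\ \cite{li} argue that pruning a fraction $p$ of the filters of a network and finetuning on an image-level task leaves its convolution tensor at normalized distance at least $p/2$ from the pre-trained one. As a remedy, they add a reconstruction loss computed through a frozen decoder. We determine how far this remedy can go in their bias-free one-layer ReLU model. We assume Gaussian inputs with $c$ channels, $m$ nearly Gaussian pre-trained filters with $c\ll m\le c^{7/6}$, and a least-squares linear decoder. We find the exact asymptotic trade-off between reconstruction loss and distance, over all filter masks and all finetuned weights. Any ticket that matches the reconstruction loss of the dense network lies at distance at least $\sqrt p-o(1)$, even after the best rotation and rescaling, and the optimal distance tends to the maximum $\sqrt2$ as $p\to1$. The cause is a collapse of the filters: at $80\%$ sparsity, $94\%$ of their energy must lie in $o(c)$ input directions. An explicit construction attains the whole trade-off curve.
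\end{abstract}

\section{Introduction}

A pruned network is most useful when one copy serves many downstream tasks. Tickets found on image classification transfer well to other classification problems, but less well to detection and segmentation \cite{chen,girish}. Li et al.\ \cite{li} attribute this to the image-level loss. They propose to train a decoder on the dense network, freeze it, and include the reconstruction error in the loss used during pruning.

Their analysis measures transferability by the distance, up to rotation, between the finetuned and the pre-trained convolution tensors. For a one-layer ReLU network finetuned on an image-level task, their Theorem~3.2 bounds this distance from below by $p/2$, where $p$ is the pruning rate. They do not analyze the distance under the reconstruction loss. One might expect it to be small, since the frozen decoder was fitted to the pre-trained filters.

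In this paper, we show that restoring the reconstruction loss requires a much larger distance. The nonlinear part of each ReLU reaches the decoder as noise, and a pruned network has fewer channels over which to average it. An encoder can suppress this noise by adding one large shared component to all its filters, which acts as a bias and makes the ReLUs more nearly linear. We prove that, to leading order, no other mask or finetuning does better than this.

Our results concern filter pruning of a bias-free network with Gaussian inputs and a linear decoder. The contributions are the following.
\begin{itemize}
\item We prove a non-asymptotic lower bound on the reconstruction loss for any incoherent decoder. It holds for every mask and every choice of encoder weights (Theorem~\ref{th:det}).
\item For nearly Gaussian pre-trained filters and $c\ll m\le c^{7/6}$, we show that the trained decoder is incoherent. Matching the dense loss then costs a distance of at least $\sqrt p-o(1)$ after rescaling (Theorem~\ref{th:lower}, Corollary~\ref{co}). In contrast, the distance $p/2$ of lazy image-level finetuning with a random mask disappears after rescaling.
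\item In the same regime, we construct tickets that attain the lower bound at every point of the trade-off curve, starting from a random mask (Theorem~\ref{th:upper}).
\end{itemize}

\section{Related Work}

\textbf{Pruning and Transferable Tickets.} Winning tickets were introduced in \cite{frankle}, and their transfer was studied empirically in \cite{chen,girish,iofinova,li}. Upper bounds on the error of pruning wide networks appear in \cite{qian,cheairi}, and an information-theoretic barrier to pruning at initialization appears in \cite{kumar}. The only earlier bound we know on the distance studied here is the image-level bound of \cite{li}.

\textbf{Limits of Autoencoders.} The closest result is due to Shevchenko et al.\ \cite{shev}. For Gaussian inputs, an odd activation and unit-norm encoder rows, they prove a sharp lower bound on the loss for every decoder. At rate $r>1$ it has the form $b/(r+b)$, where $b$ depends on the activation. Our Theorem~\ref{th:det} has the same shape and also starts from a Hermite expansion. Their bound cannot extend to ReLU with an arbitrary decoder, since pairs of opposite filters reconstruct exactly, a fact used in \cite{shang}. We show that a bound survives for a frozen incoherent decoder, with $b$ replaced by a function of how far the filters have collapsed.

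Refinetti and Goldt \cite{refinetti} observed that ReLU autoencoders grow their biases in order to become linear. Our construction imitates this effect without biases. Nguyen et al.\ \cite{nguyen} study encoder-only training on finite samples in the kernel regime. Balestriero and LeCun \cite{bal} relate the weakness of reconstruction features to the spectrum of the data. Our data are isotropic, so the mechanism here is different.

\textbf{Tools.} We use the arc-cosine kernel \cite{cho} and the linearization of kernel matrices in the manner of \cite{karoui}. Our variational choice of a subspace is related in spirit to Forster's radial isotropic position \cite{forster}.

\section{A Frozen Decoder Cannot Preserve both Loss and Filters}

\subsection{Preliminary}

\textbf{Notations.} We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The kernel size is $K=2s+1$, and $d=cK$. A convolution tensor is a matrix $V\in\R^{m\times d}$ whose row $v_r=(v_{r,t})_{t=-s}^{s}$ is a filter with taps $v_{r,t}\in\R^c$. An \emph{$M$-ticket} is a nonzero tensor with at most $M$ nonzero filters. Its weights are otherwise arbitrary.

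\textbf{Encoder and Decoder.} The input is a circular sequence of at least $2K-1$ independent pixels $x_j\sim\mathcal N(0,I_c)$, with patches $\phi_j(x)=(x_{j-s},\dots,x_{j+s})$. The encoder is the hidden layer of the one-hidden-layer ReLU convolutional network (ORCNN) of \cite{li}. It outputs $\sigma(\langle v_r,\phi_j(x)\rangle)$, where $\sigma(z)=\max(z,0)$. The decoder is a transposed convolution with tensor $A=(a_{r,t})\in\R^{m\times d}$. By translation invariance, the reconstruction loss per coordinate is
\begin{equation}
\mathcal L(V)=\frac1c\,\E\Big|x_0-\sum_{r,t}a_{r,t}\,\sigma\big(\langle v_r,\phi_{-t}(x)\rangle\big)\Big|^2 .
\end{equation}

\textbf{Distance.} We use the normalized distance of \cite{li} to the pre-trained tensor $W$, and also allow a free rescaling, which can only make it smaller:
\begin{equation}
\delta(V)=\min_{Q\in O(m),\ \lambda>0}\frac{\|\lambda QV-W\|_F}{\sqrt{\|\lambda QV\|_F\|W\|_F}}\in[0,\sqrt2].
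\end{equation}

\textbf{Collapse.} For a subspace $E\subset\R^c$, let $\rho_E(V)$ be the fraction of $\|V\|_F^2$ that remains after every tap is projected onto $E$. Set $\rho_k(V)=\max_{\dim E\le k}\rho_E(V)$. The trade-off is governed by the function
\begin{equation}
F(\rho)=\frac2\pi\cdot\frac{\theta-\sin\theta}{1-\cos\theta},\qquad \theta=\arccos\rho .
\end{equation}
It decreases continuously from $F(0)=\nu:=1-2/\pi$ to $F(1):=0$.

\textbf{Incoherence.} Let $N=mK$, and let $\bA\in\R^{c\times N}$ have columns $a_{r,t}$. Write $|R|_{\off}=\sum_{i\ne j}|R_{ij}|$. The decoder is \emph{$(\eta,\mu)$-incoherent} if every positive semidefinite $R\in\R^{N\times N}$ satisfies
\begin{equation}\label{eq:inc}
\big|K\tr(\bA R\bA^\top)-\tr R\big|\le\eta\tr R+\mu|R|_{\off}.
\end{equation}
This holds, for example, if the squared column norms lie in $(1\pm\eta)/K$ and distinct columns have inner products at most $\mu/K$ in absolute value. Multiplying $A$ by a positive constant is the same as rescaling $V$, which changes neither $\delta$ nor $\rho_k$. We therefore normalize $A$ freely.

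\subsection{Pruning under an Incoherent Decoder}

\begin{theorem}\label{th:det}
Let the decoder be $(\eta,\mu)$-incoherent with $\eta<1$. Let $1\le k<c$ and $0\le\rho<1$, and suppose that
\[
\varphi:=(1-\eta)F(\rho)-\frac{8\mu KM}{k\sqrt{1-\rho}}>0 .
\]
Then every $M$-ticket $V$ with $\rho_k(V)\le\rho$ satisfies
\[
\mathcal L(V)\ge\Big(1-\frac kc\Big)^2\frac{c\varphi}{(1+\eta)M+c\varphi}.
\]
\end{theorem}

The theorem says that a small loss requires a large share of the energy to lie in $k$ input directions. A decoder with Gaussian filters, tied to the encoder or not, has $\eta,\mu=O(\sqrt{\log c/c})$ with high probability when $K$ is fixed and $m$ is polynomial in $c$. For such decoders we can take $k=o(c)$ and $\varphi=F(\rho)-o(1)$ whenever $M=o(c^{3/2}/\sqrt{\log c})$. This includes widths proportional to $c$. The proof is in Appendix~\ref{ap:A}.

\subsection{Finetuning under the Trained Decoder}\label{se:pipe}

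For the rest of the main text, $K$ and $p\in[0,1)$ are fixed, and
\[
c\to\infty,\qquad m/c\to\infty,\qquad m\le c^{7/6},\qquad M=\lfloor(1-p)m\rfloor,\qquad k=\lceil c^{3/4}\rceil .
\]
We consider the following pipeline.
\begin{itemize}
\item \textbf{Pre-trained Phase:} $W_0$ has independent $\mathcal N(0,1)$ entries. The pre-trained tensor $W$ is any tensor with $\|W-W_0\|_F\le C_0$, for a constant $C_0$. This is the displacement bound that \cite{li} derive for image-level training, with the sample size and the least Gram eigenvalue held fixed.
\item \textbf{Decoder Phase:} $A$ is chosen to minimize $\mathcal L(W)$ and is then frozen. We call the minimum $\Ld$.
\item \textbf{Pruning and Finetuning Phase:} Any procedure, using any loss, outputs an $M$-ticket $V$.
\end{itemize}
``With high probability'' refers to $W_0$, and the $o(1)$ terms are uniform in $W$ and $V$.

\begin{theorem}\label{th:lower}
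In this setting, with high probability, $\Ld=(1+o(1))\nu c/m$, and every $M$-ticket $V$ satisfies
\[
\frac{\mathcal L(V)}{\Ld}\ge\frac{1}{1-p}\cdot\frac{F(\rho_k(V))}{F(0)}-o(1),
\qquad
\delta(V)^2\ge2-2\sqrt{1-\rho_k(V)}-o(1).
\]
\end{theorem}

In particular, a ticket with $\delta(V)=o(1)$ has at least $(1-o(1))/(1-p)$ times the dense loss, however its mask is chosen. We call a ticket \emph{winning} if $\mathcal L(V)\le(1+o(1))\Ld$.

\begin{corollary}\label{co}
Define $\rho_*$ by $F(\rho_*)=(1-p)F(0)$, and let $\delta_*=(2-2\sqrt{1-\rho_*})^{1/2}$. In the same setting, with high probability, every winning $M$-ticket satisfies
\[
\rho_k(V)\ge\rho_*-o(1),\qquad\delta(V)\ge\delta_*-o(1).
\]
Moreover $\rho_*\ge p$ and $\delta_*\ge\sqrt p$. We have $\delta_*^2\sim\frac{\pi-2}{4-\pi}\,p$ as $p\to0$, and $\delta_*\to\sqrt2$ as $p\to1$.
\end{corollary}

The proofs are in Appendix~\ref{ap:B}. Table~\ref{ta} lists some values, including the $80\%$ and $90\%$ sparsities at which \cite{li} compare methods.

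\begin{table}[h]
\centering
\caption{The cost of a winning ticket, rounded to two decimals. The function $\chi$ is defined in Section~\ref{se:feat}.}\label{ta}
\begin{tabular}{lcccc}
\toprule
Pruning rate $p$ & 0.2 & 0.5 & 0.8 & 0.9\\
\midrule
Image-level bound $p/2$ of \cite{li}, without rescaling & 0.10 & 0.25 & 0.40 & 0.45\\
Least distance $\delta_*$, with rescaling & 0.54 & 0.92 & 1.23 & 1.33\\
Filter energy in $o(c)$ directions, $\rho_*$ & 0.27 & 0.67 & 0.94 & 0.99\\
Feature variance explained by them, $\chi(\rho_*)$ & 0.22 & 0.60 & 0.92 & 0.98\\
\bottomrule
\end{tabular}
\end{table}

\section{A Matching Construction}

\begin{theorem}\label{th:upper}
In the setting of Section~\ref{se:pipe}, fix $\rho\in[0,1)$ and a set $S$ of $M$ filters chosen independently of $W_0$. With high probability there is a ticket $V$ supported on $S$ with
\[
\frac{\mathcal L(V)}{\Ld}=\frac{1}{1-p}\cdot\frac{F(\rho)}{F(0)}+o(1),\qquad
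\rho_k(V)=\rho+o(1),\qquad
\delta(V)^2=2-2\sqrt{1-\rho}+o(1).
\]
\end{theorem}

The ticket is built in three stages, which are carried out in Appendix~\ref{ap:C}.

$i$) Split most of $S$ into two groups. Give each group the dual frame of its decoder filters, so that each group can reconstruct the input alone.

$ii$) Add a multiple of one common filter $e$ to the first group, and subtract it from the second. On each patch, one group is pushed towards the linear side of the ReLU and the other towards zero. Their linear gains always sum to one.

$iii$) Use the remaining few filters to cancel the offset created in stage $ii$).

Thus Theorem~\ref{th:lower} and Corollary~\ref{co} are sharp. Since $S$ can be random, choosing the mask carefully gains nothing at leading order. Letting $\rho\to1$ slowly also gives $\inf_V\mathcal L(V)=o(\Ld)$. By Theorem~\ref{th:lower}, every ticket whose loss is within $o(\Ld)$ of this infimum has $\delta(V)=\sqrt2-o(1)$. This holds even for $p=0$.

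\section{Ablation Study}

We now vary the pipeline to locate the cause of the collapse. All statements hold with high probability in the setting of Section~\ref{se:pipe}. We write $W_S$ for $W$ with the filters outside $S$ set to zero. We use two facts from Appendix~\ref{ap:B}: the Gaussian estimates of Lemma~\ref{le:gauss}, and formula \eqref{eq:tau}, which gives $\delta(V)=o(1)$ whenever $\|V\|_*=(1-o(1))\sqrt d\,\|V\|_F$.

\subsection{Comparison with Image-level Finetuning}

Let $|S|=M$, with $S$ independent of $W_0$. Suppose that $\|V-W_S\|_F=o(\|W_S\|_F)$, as in the lazy finetuning analyzed in \cite{li}. Since $W_S^\top W_S=M(I+o(1))$ and $\|V-W_S\|_*\le\sqrt d\,\|V-W_S\|_F$, we get $\delta(V)=o(1)$. Without rescaling, the ratio of norms tends to $\sqrt{1-p}$, so the distance tends to
\[
(1-p)^{-1/4}-(1-p)^{1/4}=p/2+O(p^2).
\]
Hence the constant $1/2$ in \cite{li} is optimal, and their bound reflects only a change of scale. The distance $\delta_*$ cannot be removed by rescaling.

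\subsection{Unfreezing the Decoder}

Take $\lfloor M/2\rfloor$ fixed filters of $W$ together with their negatives. Then $V^\top V=M(I+o(1))$, so $\delta(V)=o(1)$. Because $\sigma(z)-\sigma(-z)=z$ and these filters span $\R^d$, a retrained decoder has zero loss. The trade-off therefore comes from freezing the decoder.

\subsection{Effect on the Feature Map}\label{se:feat}

Let $\kappa$ be the arc-cosine kernel \eqref{eq:kappa}, and put $\chi(\rho)=\frac{\kappa(\rho)-\kappa(0)}{\kappa(1)-\kappa(0)}$. Condition on the projections of all pixels onto a subspace $E$. For a filter with energy fraction $\rho_r$ in $E$, this explains a fraction $\chi(\rho_r)$ of the variance of its feature. That variance is proportional to $|v_r|^2$. Since $\chi$ is convex with $\chi(0)=0$ and $\chi(1)=1$, the explained fraction of the total feature variance lies between $\chi(\rho_E(V))$ and $\rho_E(V)$.

For a winning ticket, some $k=o(c)$ input directions therefore explain a fraction at least $\chi(\rho_*)-o(1)$ of the feature variance. For any $S$ of size $M$, the rewound ticket $W_S$ has $\rho_k(W_S)\le kK\|W\|^2/\|W_S\|_F^2=O(k/c)$. No $k$ directions explain more than an $o(1)$ fraction of its feature variance.

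\section{Conclusion}

We found the exact asymptotic trade-off between reconstruction through a frozen decoder and closeness to the pre-trained filters, for a bias-free one-layer ReLU network with Gaussian inputs and $c\ll m\le c^{7/6}$. Tickets that keep the filters lose a factor $1/(1-p)$ in reconstruction loss, and tickets that recover the loss must collapse. Our results describe which tickets exist, and do not say where a short run of gradient descent stops. They do not cover unstructured masks, deep decoders, feature map hints, or the limit $m\to\infty$ with $c$ fixed. In particular, they do not contradict the experiments of \cite{li}.

\appendix

\section{Proof of Theorem \ref{th:det}}\label{ap:A}

\textbf{Lifting.} The loss involves only $x=(x_{-2s},\dots,x_{2s})\in\R^n$, where $n=c(2K-1)$. For an index $i=(r,t)$, define $\tilde v_i\in\R^n$ by $\langle\tilde v_i,x\rangle=\langle v_r,\phi_{-t}(x)\rangle$. Let $\tilde V\in\R^{N\times n}$ have these rows, and let $Px=x_0$. Then $P\tilde v_{(r,t)}=v_{r,t}$ and
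\[
c\,\mathcal L(V)=\E|Px-\bA\sigma(\tilde Vx)|^2 .
\]

\textbf{The Kernel.} For standard Gaussians $g,g'$ with correlation $y$, we have \cite{cho}
\begin{equation}\label{eq:kappa}
\kappa(y):=\E\,\sigma(g)\sigma(g')=\frac{\sqrt{1-y^2}+(\pi-\arccos y)\,y}{2\pi}=\sum_{l\ge0}\kappa_l\,y^l,\qquad\kappa_l\ge0 .
\end{equation}
The series converges on $[-1,1]$, and $\kappa''(y)=1/(2\pi\sqrt{1-y^2})$. Define
\[
H(\rho)=\kappa(1)-\kappa(\rho)-(1-\rho)\kappa'(\rho)=\frac{\theta-\sin\theta}{2\pi},
\qquad\text{so that}\qquad F(\rho)=\frac{4H(\rho)}{1-\rho}.
\]
The derivative $H'(\rho)=-\frac1{2\pi}\sqrt{(1-\rho)/(1+\rho)}$ is strictly increasing, and $H(1)=H'(1)=0$. Hence $H$ is convex, $F$ decreases strictly to $0$, and $H(\rho)\le H(0)(1-\rho)\le1-\rho$.

\textbf{Outer Degree.} Fix $E\subset\R^c$. Let $\Pi$ be the projection onto $E^\perp$, applied to every pixel or tap. Put $\xi_r=\Pi v_r$ and $\rho_r=1-|\xi_r|^2/|v_r|^2$, and let $\xi$ be the tensor with rows $\xi_r$. The \emph{outer degree} of a Hermite polynomial in $x$ is its degree in the variables $\Pi x$. Let $\psi_i$ be the component of $\sigma(\langle\tilde v_i,x\rangle)$ of outer degree at least two. Define
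\[
R_{ij}=\E\,\psi_i\psi_j,\qquad \Xi=\sum_{r:\,\xi_r\ne0}\ \sum_t\frac{\xi_{r,t}\,\xi_{r,t}^\top}{|\xi_r|}\in\R^{c\times c}.
\]

\begin{lemma}\label{le:R}
We have $\tr R\ge K\|V\|_F^2\,H(\rho_E(V))$, with equality if all nonzero filters have the same $\rho_r$. Also $|R|_{\off}\le K^2\|\Xi\|_F^2$.
\end{lemma}

\begin{proof}
If $\xi_r=0$ then $\psi_{(r,t)}=0$, so we ignore such filters. Let $i=(r,t)$ and $j=(r',t')$. Normalize $\tilde v_i$ and $\tilde v_j$, and split their inner product as $y+w$, where $y$ comes from $E$ and $w$ from $E^\perp$. If $\omega$ is the cosine of the angle between $\tilde\xi_i$ and $\tilde\xi_j$, then
\[
|y|\le\sqrt{\rho_r\rho_{r'}},\qquad w=\omega\sqrt{(1-\rho_r)(1-\rho_{r'})}.
\]
Let $x'$ agree with $x$ on $E$ and be $\lambda$-correlated with it on $E^\perp$. The two normalized features, evaluated at $x$ and $x'$, have expected product $\kappa(y+\lambda w)$. By Mehler's formula, the coefficient of $\lambda^h$ is the inner product of their components of outer degree $h$. Therefore
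\[
R_{ij}=|v_r||v_{r'}|\sum_l\kappa_l\sum_{h\ge2}\binom lh y^{l-h}w^h .
\]
For $i=j$ this equals $|v_r|^2H(\rho_r)$. Jensen's inequality with weights $|v_r|^2$ gives the first claim.

For general $i,j$, use $|\omega|^h\le\omega^2$, the Cauchy--Schwarz inequality, and $H(\rho)\le1-\rho$:
\[
|R_{ij}|\le\omega^2|v_r||v_{r'}|\sqrt{H(\rho_r)H(\rho_{r'})}\le\frac{\langle\tilde\xi_i,\tilde\xi_j\rangle^2}{|\xi_r||\xi_{r'}|}.
\]
The product $\langle\tilde\xi_i,\tilde\xi_j\rangle$ is a sum of at most $K$ terms $\langle\xi_{r,l},\xi_{r',l'}\rangle$, and each such term occurs for at most $K$ pairs $(t,t')$. So
\[
\sum_{t,t'}\langle\tilde\xi_{(r,t)},\tilde\xi_{(r',t')}\rangle^2\le K^2\sum_{l,l'}\langle\xi_{r,l},\xi_{r',l'}\rangle^2 .
\]
Dividing by $|\xi_r||\xi_{r'}|$ and summing over $r,r'$ gives the second claim.
\end{proof}

The next lemma removes the few directions in which the filters are strongly correlated.

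\begin{lemma}\label{le:E}
For every $M$-ticket there is a subspace $E$ with $\dim E\le k$ and $\|\Xi\|_F^2\le2M\|V\|_F\|\xi\|_F/k$.
\end{lemma}

\begin{proof}
Let $\lambda=\frac1k\sum_r|v_r|\le\sqrt M\|V\|_F/k$. By compactness, some $E$ minimizes $\sum_r|\xi_r|+\lambda\dim E$. Comparison with $E=\{0\}$ gives $\dim E\le k$.

Let $e\perp E$ be a unit vector, and put $b_r=\sum_t\langle\xi_{r,t},e\rangle^2$. Adding $e$ to $E$ cannot lower the objective, so
\[
\lambda\ge\sum_r\Big(|\xi_r|-\sqrt{|\xi_r|^2-b_r}\Big)\ge\sum_{r:\,\xi_r\neq0}\frac{b_r}{2|\xi_r|}=\frac12e^\top\Xi e .
\]
Since $\Xi$ vanishes on $E$, we get $\|\Xi\|\le2\lambda$. Finally $\|\Xi\|_F^2\le\|\Xi\|\tr\Xi$ and $\tr\Xi=\sum_r|\xi_r|\le\sqrt M\|\xi\|_F$.
\end{proof}

\textbf{Proof of Theorem \ref{th:det}.} Take $E$ from Lemma~\ref{le:E}, and let $c'=c-\dim E\ge c-k$. We bound two orthogonal components of the residual $Px-\bA\sigma(\tilde Vx)$.

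The component of outer degree at least two is $-\bA\psi$. We have $\|\xi\|_F^2=(1-\rho_E)\|V\|_F^2$ and $\rho_E\le\rho$. By \eqref{eq:inc} and the two lemmas,
\[
\E|\bA\psi|^2\ge(1-\eta)\|V\|_F^2H(\rho_E)-\frac{2\mu KM}{k}\|V\|_F\|\xi\|_F\ge\frac\varphi4\|\xi\|_F^2 .
\]

The component of total degree one is $(P-\frac12\bA\tilde V)x$. Its coefficient on $x_0$ is $Z=I-\frac12\sum_{r,t}a_{r,t}v_{r,t}^\top$. Taking $R$ in \eqref{eq:inc} to be a coordinate projection gives $|a_r|^2\le1+\eta$. With $z=\frac12\sqrt{(1+\eta)M}\,\|\xi\|_F$, it follows that
\[
\tr(Z\Pi)=c'-\frac12\sum_r\langle a_r,\xi_r\rangle\ge c'-z,\qquad\text{so}\qquad\|Z\|_F^2\ge\frac{(c'-z)_+^2}{c'} .
\]
Adding the two components and minimizing over $z\ge0$,
\[
c\,\mathcal L(V)\ge\frac{(c'-z)_+^2}{c'}+\frac{\varphi z^2}{(1+\eta)M}\ge\frac{c'^2\varphi}{(1+\eta)M+c'\varphi}.
\]
The theorem follows from $c-k\le c'\le c$. \qed

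\section{Proof of Theorem \ref{th:lower} and Corollary \ref{co}}\label{ap:B}

Let $\varepsilon=\sqrt{\log c/c}$. Let $U$ and $U^0$ be $W$ and $W_0$ with rows normalized to unit length. Constants may depend on $K,p,C_0$. A matrix written as $o(1)$ is small in operator norm. All statements hold with high probability.

\begin{lemma}\label{le:gauss}
\begin{enumerate}
\item[(1)] Uniformly in $r$, $|w_r|=(1+O(\varepsilon))\sqrt d$. Also $\|U-U^0\|_F=O(c^{-1/2})$. In both $U$ and $U^0$, every entry is $O(\varepsilon)$, every tap has squared norm $1/K+O(\varepsilon)$, and distinct taps have inner product $O(\varepsilon)$.
\item[(2)] Let $X$ be a set of $\Theta(m)$ filters chosen independently of $W_0$. Then
\[
W_X^\top W_X=|X|(I+o(1)),\qquad U_X^\top U_X=\frac{|X|}d(I+o(1)),\qquad\Big|\sum_{r\in X}u_r\Big|=O(\sqrt m),
\]
and $|\sigma(U_Xy)|\ge\frac13\sqrt{|X|/d}$ for all unit vectors $y$.
\end{enumerate}
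\end{lemma}

\begin{proof}
For $W_0$, part (1) follows from Gaussian and chi-square tail bounds and a union bound over polynomially many events. It passes to $W$ because $\|W-W_0\|_F\le C_0$.

The singular values of an $|X|\times d$ standard Gaussian matrix lie in $\sqrt{|X|}\pm(\sqrt d+t)$ with probability at least $1-2e^{-t^2/2}$ \cite{ds}. This gives the first two claims of (2). The variable $|\sum_Xu_r^0|^2$ has mean $|X|$ and variance at most $2|X|^2/d$, which gives the third. Symmetrization and the contraction principle \cite{lt} give
\[
\E\sup_{|y|=1}\Big|\sum_{r\in X}\big(\sigma(\langle w^0_r,y\rangle)-(2\pi)^{-1/2}\big)\Big|\le4\sqrt{|X|d}=o(|X|).
\]
The last claim follows from Markov's inequality, Cauchy--Schwarz, part (1), and $(2\pi)^{-1/2}>1/3$.
\end{proof}

Let $\Gamma\in\R^{N\times N}$ be the Gram matrix of the even parts $\frac12|\langle\tilde u_i,x\rangle|$ of the features. Let $J$ be the $m\times m$ all-ones matrix, acting on the filter index.

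\begin{lemma}\label{le:gamma}
There is a positive semidefinite $\Lambda\in\R^{K\times K}$ with $\|\Gamma-\frac\nu4I-J\otimes\Lambda\|=o(\sqrt{c/m})$.
\end{lemma}

\begin{proof}
We have $\Gamma_{ii}=1/4$. For $i\ne j$, the inner product $y=\langle\tilde u_i,\tilde u_j\rangle$ is $O(\varepsilon)$, and
\[
\Gamma_{ij}=\kappa(y)-\frac y4=\frac1{2\pi}+\frac{y^2}{4\pi}+O(\varepsilon^4).
\]
Write $\tilde u^0_{(r,t)}\tilde u^{0\top}_{(r,t)}=\bar q_t+q_{r,t}$. Here the mean $\bar q_t$ is $1/d$ times the projection onto the patch $\phi_{-t}$. Set $\Lambda_{tt'}=\frac1{2\pi}+\frac1{4\pi}\langle\bar q_t,\bar q_{t'}\rangle$, which is positive semidefinite. Since $\frac\nu4=\frac14-\frac1{2\pi}$, the error matrix is a sum of four parts.
\begin{itemize}
\item The blocks with $r=r'$ have entries $O(\varepsilon^2)$, so this part has norm $O(\varepsilon^2)$.
\item Replacing $U$ by $U^0$ changes $y^2$ by $O(\varepsilon)(|u_r-u_r^0|+|u_{r'}-u^0_{r'}|)$. This part has Frobenius norm $O(\varepsilon\sqrt{m/c})$.
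\item The terms $\langle q_{r,t},\bar q_{t'}\rangle$ are $O(\varepsilon/c)$, by the bound on tap norms. Together with the $O(\varepsilon^4)$ remainders, they contribute norm $O(m\varepsilon/c)$.
\item What is left is $1/(4\pi)$ times the $K^2$ matrices $Y=Y^{t,t'}$ with zero diagonal and $Y_{rr'}=\langle q_{r,t},q_{r',t'}\rangle$.
\end{itemize}
To bound $Y$, expand
\[
\E\tr(YY^\top)^2=\sum\E\,Y_{r_1r_2}Y_{r_3r_2}Y_{r_3r_4}Y_{r_1r_4}.
\]
At most $2m^3$ terms have $r_1=r_3$ or $r_2=r_4$. Each is at most $\E Y_{12}^4=O(c^{-4})$, because $Y_{12}=\langle\tilde u^0_{(1,t)},\tilde u^0_{(2,t')}\rangle^2+O(1/c)$. Every other nonzero term has four distinct indices and equals $\tr(\mathcal C\mathcal C'\mathcal C\mathcal C')$, where $\mathcal C,\mathcal C'$ are the covariance operators of $q_{r,t},q_{r,t'}$. For $u$ uniform on the sphere, $\operatorname{Var}(u^\top Xu)\le2\|X\|_F^2/d^2$. Hence $\|\mathcal C\|,\|\mathcal C'\|\le2/d^2$, and since $\tr\mathcal C\le1$ these terms are $O(c^{-6})$.

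Thus $\E\|Y\|^4=O(m^3/c^4)$, and $\|Y\|\le m^{3/4}c^{-1}\log c$ with high probability. All four bounds are $o(\sqrt{c/m})$ when $m\le c^{7/6}$. For the last one, this is because $m^{5/4}c^{-3/2}\le c^{-1/24}$.
\end{proof}

\begin{lemma}\label{le:dec}
We have $\Ld=(1+o(1))\nu c/m$. After multiplication by a positive constant, the trained decoder is $(o(1),O(\varepsilon))$-incoherent and satisfies
\[
\|A-U\|=o(\sqrt{m/c}),\qquad\max_r|a_r-u_r|=o(1).
\]
\end{lemma}

\begin{proof}
First consider the features $\sigma(\tilde Ux)$. Their odd and even parts are orthogonal. So their Gram matrix is $\frac14\tilde U\tilde U^\top+\Gamma$, and their cross moment with $x_0$ is $\frac12P\tilde U^\top$. Put $\Theta=I+\frac14\tilde U^\top\Gamma^{-1}\tilde U$. By the Woodbury identity, the least-squares decoder is $\frac12P\Theta^{-1}\tilde U^\top\Gamma^{-1}$, and its loss is $\frac1c\tr(P\Theta^{-1}P^\top)$.

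Let $\Lambda'=m\Lambda(m\Lambda+\frac\nu4I)^{-1}$, so that $\|\Lambda'\|\le1$. By Lemma~\ref{le:gamma} and $\|\tilde U\|=O(\sqrt{m/c})$,
\[
\frac\nu4\tilde U^\top\Gamma^{-1}=B+\Delta,\qquad B=\tilde U^\top\Big(I-\frac Jm\otimes\Lambda'\Big),\qquad\|\Delta\|=o(1).
\]
Since $|\sum_ru_r|=O(\sqrt m)$, every column of $B-\tilde U^\top$ has norm $O(m^{-1/2})$. In particular $\|B-\tilde U^\top\|=O(1)$.

The pixel $x_j$ lies in $K-|j|$ of the patches $\phi_{-t}$. So Lemma~\ref{le:gauss} gives $\tilde U^\top\tilde U=\frac mc(\Omega+o(1))$, where $\Omega$ multiplies $x_j$ by $1-|j|/K$. Hence
\[
\Theta=I+\frac1\nu(B+\Delta)\tilde U=\frac m{\nu c}(\Omega+o(1)),\qquad P\Theta^{-1}=\frac{\nu c}mT,\qquad T=P+o(1).
\]
This gives the formula for $\Ld$. It also shows that the decoder is a positive multiple of $\bA_0=T(B+\Delta)$.

For positive semidefinite $R$, define the seminorm $\|X\|_R=\tr(XRX^\top)^{1/2}$. The matrices $(PB)^\top PB$ and $B^\top B$ equal $I/K$ and $I$, respectively, up to entrywise errors $O(\varepsilon)$. Therefore
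\[
\|PB\|_R^2=\frac{\tr R}K+O(\varepsilon)(\tr R+|R|_{\off}),\qquad\|B\|_R^2=O(\tr R+\varepsilon|R|_{\off}).
\]
Moreover,
\[
\|\bA_0-PB\|_R\le\|T-P\|\,\|B\|_R+\|T\|\|\Delta\|\sqrt{\tr R}=o(1)\sqrt{\tr R+\varepsilon|R|_{\off}} .
\]
Together these prove \eqref{eq:inc} for $\bA_0$, with $\eta=o(1)$ and $\mu=O(\varepsilon)$.

The matrix $P\tilde U^\top$ has columns $u_{r,t}$, and
\[
\bA_0-P\tilde U^\top=(T-P)(B+\Delta)+P(B-\tilde U^\top)+P\Delta .
\]
The right side has operator norm $o(\sqrt{m/c})$, and its columns have norm $o(1)$ uniformly. Regrouping the columns into an $m\times d$ tensor costs at most a factor $\sqrt K$.

Finally, the trained decoder for $W$ is obtained, up to a positive constant, by multiplying column $(r,t)$ of $\bA_0$ by $\sqrt d/|w_r|=1+o(1)$. This preserves all the stated properties.
\end{proof}

\textbf{Proof of Theorem \ref{th:lower}.} We have $\mu M/k=O(c^{-1/12}\sqrt{\log c})=o(1)$. Fix $\rho_0<1$. Theorem~\ref{th:det} and Lemma~\ref{le:dec} give
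\[
\mathcal L(V)\ge\frac cM\big(F(\rho_k(V))-o(1)\big),
\]
uniformly over tickets with $\rho_k(V)\le\rho_0$. For all other tickets, $F(\rho_k(V))\le F(\rho_0)$. Letting $\rho_0\to1$ slowly proves the bound on the loss.

Optimizing over $\lambda$ and $Q$ gives $\delta(V)^2=2-2\tau(V)$, where $\tau(V)=\|VW^\top\|_*/(\|V\|_F\|W\|_F)$. All $d$ singular values of $W$ are $(1+o(1))\sqrt m$. Hence
\begin{equation}\label{eq:tau}
\delta(V)^2=2-2\tau(V),\qquad\tau(V)=(1+o(1))\frac{\|V\|_*}{\sqrt d\,\|V\|_F}.
\end{equation}
Choose $E$ attaining $\rho_k(V)$. The tensor $V-\xi$ has rank at most $kK$, so
\[
\|V\|_*\le\sqrt{kK}\,\|V\|_F+\sqrt d\,\|\xi\|_F=\sqrt d\,\|V\|_F\Big(\sqrt{k/c}+\sqrt{1-\rho_k(V)}\Big).
\]
This proves the bound on the distance. \qed

\textbf{Proof of Corollary \ref{co}.} A winning ticket has $F(\rho_k(V))\le F(\rho_*)+o(1)$. As $F$ is continuous and strictly decreasing, the two inequalities follow from Theorem~\ref{th:lower}. Since $\kappa''$ is increasing on $[0,1)$,
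\[
H(\rho)=(1-\rho)^2\int_0^1(1-u)\,\kappa''\big(\rho+(1-\rho)u\big)\,du\ge(1-\rho)^2H(0).
\]
So $F(\rho)\ge(1-\rho)F(0)$, which gives $\rho_*\ge p$. Also $\delta_*^2=2-2\sqrt{1-\rho_*}\ge\rho_*$. The two limits follow from $F'(0)=1-4/\pi$ and $F(1)=0$. \qed

\section{Proof of Theorem \ref{th:upper}}\label{ap:C}

Normalize $A$ as in Lemma~\ref{le:dec}, and fix a small $\gamma>0$. Split $S$ into two main groups $G_\pm$ of size $g=\lfloor(1-\gamma)M/2\rfloor$ and two auxiliary groups $G'_\pm$ of size about $\gamma M/2$. By Lemmas~\ref{le:gauss} and~\ref{le:dec}, each of these four sets $X$ satisfies
\begin{equation}\label{eq:facts}
A_X^\top A_X=\frac{|X|}d(I+o(1)),\qquad
\Big|\sum_{r\in X}a_r\Big|=o\Big(\frac m{\sqrt c}\Big),\qquad
\min_{|y|=1}|\sigma(A_Xy)|\ge\frac14\sqrt{\frac{|X|}d}.
\end{equation}
Let $E$ be the span of the first input channel. Let $e$ be the filter with a single entry $1$, in this channel at tap $0$. Put $z_t=\langle e,\phi_{-t}(x)\rangle$ and $\beta=\sqrt{\rho/(1-\rho)}$.

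\textbf{Main Groups.} For $r\in G_\pm$, set
\[
\xi_r=\frac gd\,\Pi\big(A_{G_\pm}^\top A_{G_\pm}\big)^{-1}a_r,\qquad v_r=\xi_r\pm\beta|\xi_r|e .
\]
Every such filter has $\rho_r=\rho$, and $|\xi_r|=1+o(1)$ uniformly. In each group,
\begin{equation}\label{eq:dual}
\sum_ra_r\xi_r^\top=\frac gd\,\Pi,\qquad\sum_r\xi_r\xi_r^\top=\frac gd\,\Pi(I+o(1))\Pi .
\end{equation}
Let $f(z)=\E\,\sigma(h+z)$ for $h\sim\mathcal N(0,1)$, and let $\Phi$ be the standard normal distribution function. Gaussian integration by parts gives the decomposition by outer degree
\[
\sigma(\langle v_r,\phi_{-t}(x)\rangle)=|\xi_r|\,f(\pm\beta z_t)+\Phi(\pm\beta z_t)\,\langle\xi_r,\phi_{-t}(x)\rangle+\psi_{(r,t)} .
\]
We pass each of the three terms through the decoder.

\emph{Degree one.} Tap $t$ of $\phi_{-t}(x)$ is $x_0$. By \eqref{eq:dual}, the output is
\[
\sum_t\big(\Phi(\beta z_t)+\Phi(-\beta z_t)\big)\frac gd\,\Pi x_0=\frac gc\,\Pi x_0 .
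\]

\emph{Degree at least two.} By \eqref{eq:dual}, $\|\Xi\|=O(m/c)$. So $\mu\|\Xi\|_F^2=O(\varepsilon m^2/c)=o(m)$. Lemma~\ref{le:R} and \eqref{eq:inc} then give
\[
\E|\bA\psi|^2=(1+o(1))\,2g\,\frac{H(\rho)}{1-\rho}=(1+o(1))\,\frac g2F(\rho).
\]

\emph{Degree zero.} The output is $\sum_\pm\sum_tf(\pm\beta z_t)\,y^\pm_t$, where $y^\pm=\sum_{r\in G_\pm}|\xi_r|a_r\in\R^d$. By \eqref{eq:facts},
\[
|y^\pm|\le o(m/\sqrt c)+\|A\|\cdot o(\sqrt m)=o(m/\sqrt c).
\]
We cancel this term with the auxiliary groups.

\textbf{Auxiliary Groups.} The compact convex set $\{A_X^\top b:b\ge0,\ |b|\le1\}$ has support function $y\mapsto|\sigma(A_Xy)|$. By \eqref{eq:facts}, it contains the ball of radius $\frac14\sqrt{|X|/d}$. Hence there are weights $b_r\ge0$ with
\[
\sum_{r\in G'_\pm}b_ra_r=-y^\pm,\qquad\sum_rb_r^2=o(m).
\]
For $r\in G'_\pm$, set $v_r=b_r(\zeta_r\pm\beta e)$. Here the $\zeta_r\sim\mathcal N(0,\Pi/d')$ are independent and $d'=K(c-1)$.

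Fix $x$, and let $s_t=|\Pi\phi_{-t}(x)|/\sqrt{d'}$. The mean over $\zeta$ of the output of the auxiliary groups is
\[
-\sum_\pm\sum_ty^\pm_t\,\E_h\,\sigma(s_th\pm\beta z_t).
\]
We have $|\E_h\sigma(s_th+z)-f(z)|\le|s_t-1|$ and $\E(s_t-1)^2\le2/d'$. So this mean cancels the degree-zero output up to a mean square error $O(\sum_\pm|y^\pm|^2/c)=o(m^2/c^2)=o(m)$.

The $\zeta_r$ are independent and $\sigma$ is $1$-Lipschitz. The variance of the output over $\zeta$, averaged over $x$, is therefore $O(\sum_rb_r^2)=o(m)$. The expected energy of the auxiliary filters is $(1+\beta^2)\sum_rb_r^2=o(m)$. By Markov's inequality, we can fix the $\zeta_r$ so that the uncancelled mean square and this energy are both $o(m)$.

\textbf{Loss.} Multiply all filters by $c/g$. The output is then $\Pi x_0$ plus an error of $L^2$ norm $(1+o(1))\frac cg\sqrt{gF(\rho)/2}$. This norm tends to infinity, while $x_0-\Pi x_0$ has $L^2$ norm $1$. Therefore
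\[
\mathcal L(V)=(1+o(1))\frac{cF(\rho)}{2g}=(1+o(1))\frac{cF(\rho)}{(1-\gamma)M}.
\]

\textbf{Collapse and Distance.} These are scale invariant, so we compute them before the last multiplication. We have $\|V\|_F^2=(1+o(1))\,2g/(1-\rho)$ and $\rho_E(V)=\rho+o(1)$. Projecting the rows and deleting rows do not increase the nuclear norm. So \eqref{eq:dual} gives $\|V\|_*\ge(1-o(1))\sqrt{2gd}$, and \eqref{eq:tau} gives $\tau(V)\ge\sqrt{1-\rho}-o(1)$. The proof of Theorem~\ref{th:lower} gives the opposite bound
\[
\tau(V)\le\sqrt{1-\rho_k(V)}+o(1)\le\sqrt{1-\rho}+o(1).
\]
Hence $\tau(V)=\sqrt{1-\rho}+o(1)$ and $\rho_k(V)=\rho+o(1)$. Letting $\gamma\to0$ slowly and dividing the loss by $\Ld$ completes the proof. \qed

\end{document}
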